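# A short proof of debiased inference for the proximal dose-response function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ham, Wu and Cui (2026) showed that a cross-fitted, bias-corrected local-polynomial estimator of the proximal dose-response curve is asymptotically linear and normal without undersmoothing, and that it admits a uniform Gaussian approximation. We give a short proof of these results for the same estimator and the same influence function, under slightly weaker conditions. Conditioning on all treatment values fixes the smoothing weights, so they can be kept in empirical form. The error from averaging the outcome bridge within each fold is then bounded by one application of Hölder's inequality. The argument uses no $U$-processes, no covering numbers of function classes and no second-order expansion of design matrices. It treats the curve and its derivative at once.

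## 1 Introduction

The dose-response curve $\theta(a)=E\{Y(a)\}$ records the mean outcome that would result from assigning dose $a$ to a whole population. Inference for it must account for estimated nuisance functions. It must also account for a smoothing bias that is as large as the standard error at the optimal bandwidth.

Kennedy et al. (2017) dealt with the nuisance functions by regressing a doubly robust pseudo-outcome on the treatment. Takatsu and Westling (2025) added the bias correction of Calonico et al. (2018). When confounders are unmeasured, proxies can restore identification (Miao et al., 2018; Cui et al., 2024). Ham, Wu and Cui (2026), henceforth HWC, combined these ideas. Their main result is their Theorem 2, on asymptotic linearity and normality, with joint and uniform versions in Theorems 3 and 4. Their Theorems 6–8 are the counterparts for $\theta'$.

The proof in HWC follows Takatsu and Westling (2025) in expanding the estimator around its population weights. This produces six remainders. One needs a second-order expansion of inverse design matrices. Another is a degenerate $V$-statistic, whose uniform control uses covering numbers and the chaos inequalities of Arcones and Giné (1993). Several lemmas on the leading term are imported from Takatsu and Westling, and the analysis is repeated for the derivative.

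The approach nearest to ours is that of Kennedy (2023), who studies a linear smoother conditionally on the training data and the regressors. Bonvini and Kennedy (2022) and Zeng et al. (2024) apply it to dose-response curves. Their pointwise results assume sup-norm consistency of the pseudo-outcome and compute its marginal average on a third, independent sample. They therefore do not cover the estimator of HWC, which averages within the evaluation fold and pools its weights over all folds. Semenova and Chernozhukov (2021) handle a within-fold average for series regression. Conditioning on the design and using exact polynomial reproduction are classical (Fan and Gijbels, 1996). Wu and Cui (2026) also expand a debiased fit around Taylor coefficients, for a censored treatment. Reducing a supremum to a maximum over a net before Gaussian approximation follows Chernozhukov et al. (2014).

Three observations let the conditional approach deliver the full theorem.

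1. The pooled weights depend only on the treatments. Conditioning on one training sample and all treatments fixes the weights and leaves the evaluation fold independent.
2. The within-fold average is evaluated only at the observed treatments, where its error has fourth moment $O(n^{-2})$. Hölder's inequality makes it negligible at all doses simultaneously, whatever its dependence on the weights.
3. The influence function is a weighted residual plus a centered function that stays bounded as the bandwidths shrink. Its design-correction term therefore need not be matched against any part of the estimator.

The pointwise theorem then needs only elementary inequalities and the Lyapunov central limit theorem. The uniform theorem also uses Bernstein's inequality and three general Gaussian facts, stated in Appendix C.2. No lemma of HWC or of Takatsu and Westling is used. HWC's separate results on pathwise differentiability and parametric-null testing are neither needed nor reproved here.

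Section 2 describes the model, Section 3 the estimator, and Section 4 the theorems. All proofs are in Appendices A–C.

## 2 Model setup and the pseudo-outcome

### 2.1 Setup

The data are $n$ independent copies of $O=(Y,A,Z,W,X)\sim P_0$, with empirical law $P_n$. The scalar treatment $A$ has density $f$ and support $\mathcal A$. The variables $Z$ and $W$ are proxies for a latent confounder $U$, and $X$ holds the covariates. We write $\mu$ for the outcome bridge, which HWC call $h$.

**Assumption A.**

- (A1) $Y=Y(A)$, $EY^2<\infty$, $Y\perp Z\mid(U,A,X)$ and $W\perp(Z,A)\mid(U,X)$. For almost every $t\in\mathcal A$, we have $Y(t)\perp A\mid(U,X)$ and $f(t\mid U,X)>0$ a.s.
- (A2) For almost every $(t,x)$, a square-integrable $g(U)$ with $E\{g(U)\mid Z,A=t,X=x\}=0$ vanishes a.s.
- (A3) There are square-integrable $\mu_0(W,A,X)$ and $q_0(Z,A,X)$, with $\int E\{\mu_0^2(W,t,X)\}f(t)\,dt<\infty$, such that
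$$E(Y-\mu_0\mid Z,A,X)=0,\qquad E(q_0\mid W,A,X)=f(A)/f(A\mid W,X).$$

The target is $\theta^{(\nu)}$, where $\nu\in\{0,1\}$, on a compact set $\mathcal A_0$. Put $d=\nu+2$. Fix $\delta_1>0$ such that $\mathcal I=\{t:\operatorname{dist}(t,\mathcal A_0)\le\delta_1\}$ lies in $\mathcal A$.

### 2.2 Population pseudo-outcome

For candidate bridges $(q,\mu)$, define
$$m_\mu(t)=E\{\mu(W,t,X)\},\qquad \xi_{q,\mu}(O)=q(Z,A,X)\{Y-\mu(W,A,X)\}+m_\mu(A).$$
This pseudo-outcome appears in Yang et al. (2023) and in HWC. The following identity is Theorem 11 of HWC. We reprove it in Appendix A.

**Lemma 1.** *Under Assumption A, if $q$ and $\mu$ are bounded for treatments in $\mathcal I$, then for almost every $t\in\mathcal I$,*
$$E(\xi_{q,\mu}\mid A=t)-\theta(t)=E\{(q-q_0)(\mu_0-\mu)\mid A=t\}.$$

Let $(q_\infty,\mu_\infty)$ be the deterministic limits of the fitted bridges. Write
$$\xi=\xi_{q_\infty,\mu_\infty},\qquad m_\infty=m_{\mu_\infty},\qquad \varepsilon=\xi-\theta(A),\qquad \sigma^2(t)=E(\varepsilon^2\mid A=t).$$

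## 3 Estimation

### 3.1 Local-polynomial weights and the influence function

Fix $a\in\mathcal A_0$, which we often suppress. The main fit has degree $d-1$ and bandwidth $h$. The bias-correcting fit has degree $d$ and bandwidth $b$. Let $\tau_n=h/b$. The subscript $s\in\{h,b\}$ labels the two fits, even when the bandwidths coincide.

Let $\pi_j(u)=(1,u,\ldots,u^j)^\top$, and let $e_i$ select the coordinate $u^i$. For a kernel $K$, define the following functions of the treatment $t$:
$$u_s=\frac{t-a}{s},\quad K_s=\frac{K(u_s)}{s},\quad K_{s,j}=u_s^jK_s,\quad w_h=\pi_{d-1}(u_h),\quad w_b=\pi_d(u_b).$$
For $P\in\{P_0,P_n\}$, abbreviated to $0$ and $n$ in subscripts, put $D_{P,s}=P(w_sw_s^\top K_s)$ and
$$r_{P,h}=e_\nu^\top D_{P,h}^{-1}w_hK_h,\qquad r_{P,b}=e_d^\top D_{P,b}^{-1}w_bK_b,\qquad c_P=P(r_{P,h}u_h^d).$$
The debiased weight is
$$\Gamma_P=r_{P,h}-\tau_n^dc_Pr_{P,b}.$$
By construction, $P(r_{P,h}u_h^j)=1\{j=\nu\}$ for $j<d$, and $P(r_{P,b}u_b^j)=1\{j=d\}$ for $j\le d$. Since $u_b=\tau_nu_h$,
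$$P(\Gamma_Pu_h^j)=1\{j=\nu\},\qquad 0\le j\le d.\tag{1}$$

Let $\Pi_sg=w_s^\top D_{0,s}^{-1}P_0(w_sK_sg)$ be the population local-polynomial fit to $g$. Define
$$\gamma=r_{0,h}\Pi_h\theta-\tau_n^dc_0r_{0,b}\Pi_b\theta+\tau_n^dP_0(r_{0,b}\theta)\,r_{0,h}(u_h^d-\Pi_hu_h^d),$$
$$\phi_a(O)=\Gamma_0(A)\xi-\gamma(A)+\int\Gamma_0(t)\{\mu_\infty(W,t,X)-m_\infty(t)\}f(t)\,dt.\tag{2}$$
Then $h^{-\nu}\phi_a$ is exactly the influence function of HWC. It is their $\phi_{\infty,h,b,a}$ when $\nu=0$ and their $\phi^{(1)}_{\infty,h,b,a}$ when $\nu=1$.

### 3.2 Cross-fitted estimator

Split the sample into folds $I_1,\ldots,I_J$ of sizes $n_1,\ldots,n_J$. Let $\mathcal T_k$ be generated by the partition and the observations outside $I_k$. The fitted bridges $(\hat q_k,\hat\mu_k)$ are $\mathcal T_k$-measurable. For $i\in I_k$, set
$$\hat\xi_i=\hat q_k(Z_i,A_i,X_i)\{Y_i-\hat\mu_k(W_i,A_i,X_i)\}+\frac1{n_k}\sum_{j\in I_k}\hat\mu_k(W_j,A_i,X_j).$$
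The estimator of HWC is
$$\hat\theta^{(\nu)}(a)=\frac1{nh^\nu}\sum_{i=1}^n\Gamma_n(A_i)\hat\xi_i,$$
with $\Gamma_n=0$ if either design matrix is singular.

## 4 Debiased inference for the curve and its derivative

### 4.1 Pointwise and finite-dimensional inference

Let $\ell_n=1$ for pointwise inference and $\ell_n=\log n$ for uniform inference. Put $\rho_n=(nh\ell_n)^{-1/2}$. For a function $g$ that may depend on $\mathcal T_k$, and a set $\mathcal S$ of values of $(A,Z,W,X)$, define
$$\|g\|_{\mathcal S}=\operatorname*{ess\,sup}_{t\in\mathcal I}\{E(1_{\mathcal S}\,g^2\mid A=t,\mathcal T_k)\}^{1/2},$$
where the expectation is over a new observation. We write $\|g\|_*$ when the indicator is omitted. The $L_p(P_0)$ norm is $\|\cdot\|_p$, and $\|\cdot\|_\infty$ is the supremum norm.

**Assumption B.** The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The bandwidths are deterministic, with $h,b\to0$, $nh\to\infty$ and $\tau_n\to\tau\in[0,\infty)$.

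**Assumption C.** On $\mathcal I$, the curve $\theta$ has $d$ continuous derivatives, $f$ is continuous and positive, and $\sigma^2$ is continuous. For some $\delta>0$, $E(|Y|^{2+\delta}\mid A=t)$ is bounded on $\mathcal I$.

**Assumption D.**

- (D1) The number of folds is fixed, the partition is independent of the data, and $\min_kn_k/n$ is bounded away from zero.
- (D2) For treatments in $\mathcal I$, a fixed constant bounds $|q_\infty|$ and $|\mu_\infty|$. With probability tending to one, it also bounds every $|\hat q_k|$ and $|\hat\mu_k|$. Moreover, $\|q_\infty-q_0\|_*+\|\mu_\infty-\mu_0\|_*<\infty$.
- (D3) Up to null sets, $\{A\in\mathcal I\}$ is partitioned into $\mathcal S_1,\mathcal S_2,\mathcal S_3$, with $q_\infty=q_0$ on $\mathcal S_1\cup\mathcal S_3$ and $\mu_\infty=\mu_0$ on $\mathcal S_2\cup\mathcal S_3$. For each $k$,
$$\|\hat q_k-q_\infty\|_{\mathcal S_1}+\|\hat\mu_k-\mu_\infty\|_{\mathcal S_2}+\|\hat q_k-q_\infty\|_{\mathcal S_3}\|\hat\mu_k-\mu_\infty\|_{\mathcal S_3}=o_p(\rho_n).$$
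- (D4) For each $k$, $\beta_k:=\|\hat q_k-q_\infty\|_*+\|\hat\mu_k-\mu_\infty\|_*=o_p(1/\ell_n)$.

Let $K^*_{i,j}=e_i^\top(\int\pi_j\pi_j^\top K)^{-1}\pi_jK$ denote the equivalent kernels, and define
$$\Lambda(u)=K^*_{\nu,d-1}(u)-\tau^{d+1}K^*_{d,d}(\tau u)\int x^dK^*_{\nu,d-1}(x)\,dx,\qquad V=\int\Lambda^2.$$
The constant $V$ is HWC's $V_{K,\tau}$ for $\nu=0$ and their $V^{(1)}_{K,\tau}$ for $\nu=1$. It is positive because $\int u^\nu\Lambda(u)\,du=1$.

**Theorem 1.** *Let $\mathcal A_0$ be finite, and let Assumptions A–D hold with $\ell_n=1$. For each $a\in\mathcal A_0$,*
$$\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)=h^{-\nu}P_n\phi_a+o_p\{(nh^{2\nu+1})^{-1/2}+h^2\}.$$
*The variables $\sqrt{nh}\,P_n\phi_a$, $a\in\mathcal A_0$, converge jointly in distribution to independent $N\{0,V\sigma^2(a)/f(a)\}$ variables. If $nh^{2\nu+5}=O(1)$, the variables $\sqrt{nh^{2\nu+1}}\{\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)\}$ have the same joint limit.*

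The theorem allows $h\asymp n^{-1/5}$ for the curve and $h\asymp n^{-1/7}$ for the derivative. It is proved in Appendix C.1.

### 4.2 Uniform inference

Define $\omega_n=\sup\{|\theta^{(d)}(t)-\theta^{(d)}(a)|:a\in\mathcal A_0,\ |t-a|\le h\vee b\}$. It tends to zero under Assumptions B and C.

**Assumption E.** The outcome is bounded and $\min_{\mathcal A_0}\sigma^2>0$. For some $\lambda>0$, eventually $n^{\lambda-1}\le h\le n^{-\lambda}$. Finally, $h^d\omega_n=o\{(nh\log n)^{-1/2}\}$.

Let $g_a=\phi_a/\|\phi_a\|_2$. Let $\mathbb Z_n$ be a separable centered Gaussian process on $\mathcal A_0$ with covariance $P_0(g_ag_{a'})$. For $B\subset\mathcal A_0$, put
$$M_n(B)=\sup_{a\in B}|\mathbb Z_n(a)|,\qquad T_n=\sup_{a\in\mathcal A_0}\frac{\sqrt n\,h^\nu|\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)|}{\|\phi_a\|_2}.$$

**Theorem 2.** *Let Assumptions A–E hold with $\ell_n=\log n$. Then $hP_0\phi_a^2\to V\sigma^2(a)/f(a)$ uniformly on $\mathcal A_0$, and*
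$$\sup_{a\in\mathcal A_0}|\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)-h^{-\nu}P_n\phi_a|=o_p\{(nh^{2\nu+1}\log n)^{-1/2}\}.$$
*Fix $\alpha>0$. For any deterministic $h^{1+\alpha}$-nets $\mathcal A_n\subset\mathcal A_0$, including $\mathcal A_n=\mathcal A_0$,*
$$\sup_{x\in\mathbb R}|\Pr(T_n\le x)-\Pr\{M_n(\mathcal A_n)\le x\}|\to0.$$

The proof is in Appendix C.2.

### 4.3 Relation to the original statements

Theorem 1 contains Theorems 2 and 3 of HWC when $\nu=0$, and their Theorems 6 and 7 when $\nu=1$. Their Assumptions A and B imply our A, and their D and F imply our B and D. Their E, with (I1) for the derivative, implies our C. For several points, take $\mathcal I$ to be a union of small disjoint neighborhoods.

Theorem 2 contains their Theorems 4 and 8. Our bandwidth and bias conditions follow from their (G1) and (G5)(i) for the curve, and from (I3), (J1) and (J2) for the derivative. In both cases $\log(1/h)\asymp\log n$, so their (G2)–(G4) imply our D. Their (G5)(ii)–(iv) give the rest of our C and E, and (G6) gives the net condition.

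Some of their conditions are not needed. These include the VC-type condition on $K$, Lipschitz continuity of $f$, the condition $EY^4<\infty$, a uniform lower bound on $f(t\mid U,X)$, and their Assumption H.

## Appendix A. Auxiliary results

### A.1 Double robustness

*Proof of Lemma 1.* We begin with the identification argument of Miao et al. (2018). Let $g=E(Y-\mu_0\mid U,A,X)$. By (A1), adding $Z$ to the conditioning does not change $g$. Hence $E(g\mid Z,A,X)=0$ by (A3), and $g=0$ by (A2). By (A1), for almost every $t$,
$$E\{Y(t)\mid U,X\}=E\{\mu_0(W,t,X)\mid U,X\}.$$
Positivity makes this valid under the marginal law of $(U,X)$, so $\theta=m_{\mu_0}$ almost everywhere.

The first equation in (A3) gives $E\{q(Y-\mu_0)\mid A=t\}=0$. Therefore
$$E(\xi_{q,\mu}\mid A=t)-\theta(t)=E\{q(\mu_0-\mu)\mid A=t\}-(m_{\mu_0}-m_\mu)(t).$$
The law of $(W,X)$ given $A=t$ has the positive density $f(t\mid W,X)/f(t)$ with respect to its marginal law. The second equation in (A3) thus gives $(m_{\mu_0}-m_\mu)(t)=E\{q_0(\mu_0-\mu)\mid A=t\}$. ∎

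### A.2 Conventions and centered sums

The *pointwise case* and the *uniform case* refer to the hypotheses of Theorems 1 and 2. Statements apply to both unless we say otherwise. We take $n$ large, and $C$ denotes constants that do not depend on $n$, $a$ or the data. In both cases,
$$b\ge h/C,\qquad h\ge1/n,\qquad h\ell_n^2\to0,\qquad\ell_n^2\rho_n\to0.\tag{3}$$
In the pointwise case let $G=\mathcal A_0$. In the uniform case let $G\subset\mathcal A_0$ be an $n^{-4}$-net with at most $Cn^4$ points.

All weights vanish outside $\mathcal I$, so we set $\theta$, the fitted bridges and their limits to zero there. We also truncate the fitted bridges at the constant in (D2). With probability tending to one this changes nothing, so the rate conditions persist.

Lemma 1 and (D3) give $E(\varepsilon\mid A)=0$. Assumption C and (D2) give $E(|\varepsilon|^{2+\delta}\mid A)\le C$. In the uniform case all pseudo-outcomes and residuals are bounded.

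**Lemma 2.** *Let $\mathcal F$ be a $\sigma$-field and let $v\ge0$ be $\mathcal F$-measurable. For each $a\in G$, let $x_{1,a},\ldots,x_{n,a}$ be independent and centered given $\mathcal F$, with $n^{-1}\sum_iE(x_{i,a}^2\mid\mathcal F)\le v^2/h$. In the uniform case, suppose also that $|x_{i,a}|\le C/h$. Then*
$$\max_{a\in G}\Big|\frac1n\sum_ix_{i,a}\Big|\le\rho_n\{\ell_nv\,O_p(1)+o_p(1)\}.$$

*Proof.* The pointwise case is Chebyshev's inequality given $\mathcal F$.

For the uniform case, recall Bernstein's inequality. If $n$ independent centered variables are bounded by $B$ and have average variance at most $\varsigma^2$, their mean exceeds $\varsigma\sqrt{2z/n}+Bz/n$ in absolute value with probability at most $2e^{-z}$. Apply this given $\mathcal F$ with $z=5\log n$, and sum over $G$. With probability at least $1-C/n$, the maximum is at most $C\rho_n(\ell_nv+\ell_n^2\rho_n)$. Now use (3). ∎

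### A.3 The weights

Let $\kappa=K_h+K_b$, so that $\kappa\le C/h$. Let $\eta_n$ be the supremum of $|(P_n-P_0)K_{s,j}|$ over $a\in\mathcal A_0$, $s\in\{h,b\}$ and $0\le j\le2d$.

**Lemma 3.** *We have $\ell_n\eta_n=o_p(1)$. There is an event $\mathcal E_n$, determined by $A_1,\ldots,A_n$ and of probability tending to one, on which the following hold for all $a\in\mathcal A_0$ and $P\in\{P_0,P_n\}$:*
$$\|D_{P,s}^{-1}\|+|c_P|+P\kappa\le C,\qquad(1+|u_h|^d)|\Gamma_P|\le C\kappa,\qquad|\Gamma_n-\Gamma_0|\le C\eta_n\kappa.$$

*Proof.* Since $P_0K_{s,j}^2\le C/h$, Lemma 2 with $v=C$ bounds the maximum over $G$ by $O_p(\ell_n\rho_n)$. Each $K_{s,j}(t)$ is $Ch^{-2}$-Lipschitz in $a$, so passing from $G$ to $\mathcal A_0$ costs $O(n^{-2})$. Hence $\ell_n\eta_n=o_p(1)$ by (3).

Uniformly in $a$,
$$P_0K_{s,j}=\int u^jK(u)f(a+su)\,du\to f(a)\int u^jK(u)\,du.\tag{4}$$
The matrices $\int\pi_j\pi_j^\top K$ are positive definite. Take $\mathcal E_n=\{\eta_n\le c\}$ with $c>0$ small. On this event the moments $PK_{s,j}$ are bounded, and the eigenvalues of $D_{P,s}$ are bounded away from zero.

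The weight $\Gamma_P$ is a linear combination of the functions $K_{h,j}$ and $\tau_n^dK_{b,j}$. Its coefficients are polynomials in the moments and the entries of $D_{P,s}^{-1}$, so they are bounded. By the identity $D^{-1}-\tilde D^{-1}=D^{-1}(\tilde D-D)\tilde D^{-1}$, they change by at most $C\eta_n$ between $P_0$ and $P_n$. To finish, note that $|u_s|\le1$ on the support of $K_s$ and that $\tau_n^d|u_h|^d=|u_b|^d$. ∎

### A.4 The leading term

**Lemma 4.** *We have $\phi_a=\Gamma_0(A)\varepsilon+\psi_a$, where $P_0\psi_a=0$ and $|\psi_a|\le C$. In particular, $P_0\phi_a=0$. Both $hP_0(\Gamma_0^2\varepsilon^2)$ and $hP_0\phi_a^2$ converge to $V\sigma^2(a)/f(a)$ uniformly on $\mathcal A_0$.*

*Proof.* The integral in (2) is centered, and it is bounded because $P_0|\Gamma_0|\le C$. The rest of $\psi_a$ is
$$\Gamma_0\theta-\gamma=r_{0,h}(1-\Pi_h)\{\theta-\tau_n^dP_0(r_{0,b}\theta)u_h^d\}-\tau_n^dc_0\,r_{0,b}(1-\Pi_b)\theta.$$
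Both terms are centered by the normal equations $P_0\{w_sK_s(1-\Pi_s)g\}=0$.

Since $\Pi_s1=1$ and $P_0r_{0,b}=0$, we may replace $\theta$ by $\theta-\theta(a)$ on the right. This function is $O(s)$ on $[a-s,a+s]$, which also gives $\tau_n^d|P_0(r_{0,b}\theta)|\le C\tau_n^db\le Ch$. By Lemma 3, $\Pi_s$ is a bounded operator for the supremum norm on that interval. Each term is thus $r_{0,s}=O(1/s)$ times a factor of order $s$. This proves $|\psi_a|\le C$.

For the variance, write
$$hP_0(\Gamma_0^2\varepsilon^2)=\int\{h\Gamma_0(a+hu)\}^2(\sigma^2f)(a+hu)\,du.$$
By (4), $h\Gamma_0(a+hu)\to\Lambda(u)/f(a)$ in $L_2(du)$, uniformly in $a$. Indeed, if $\tau>0$, the convergence is uniform on a common bounded support. If $\tau=0$, this remains true of the main term, and the correction term has $L_2(du)$ norm $O(\tau_n^{d+1/2})$.

On the support of the integrand, $(\sigma^2f)(a+hu)-(\sigma^2f)(a)\to0$ uniformly. This gives the first limit. The second follows because $\sqrt h\,\|\psi_a\|_2\le C\sqrt h$. ∎

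## Appendix B. Remainder control

**Proposition 1.** *In both cases,*
$$\max_{a\in G}\big|h^\nu\{\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)\}-P_n\phi_a\big|\le Ch^d\omega_n+o_p(\rho_n).$$

*Proof.* By Lemma 4 and Lemma 2 with $v=C\sqrt h$, we have $\max_G|P_n\psi_a|=o_p(\rho_n)$. We may therefore replace $\phi_a$ by $\Gamma_0\varepsilon$.

Let $\xi_k=\xi_{\hat q_k,\hat\mu_k}$ and $\Delta_k(t)=E(\xi_k\mid A=t,\mathcal T_k)-\theta(t)$. For $i\in I_k$, put
$$\Delta_{(i)}=\Delta_k(A_i),\qquad\chi_i=\hat\xi_i-\xi_k(O_i),\qquad\zeta_i=\xi_k(O_i)-\xi(O_i)-\Delta_{(i)}.$$
Then $\hat\xi_i=\theta(A_i)+\varepsilon_i+\Delta_{(i)}+\chi_i+\zeta_i$.

Let $R$ be $\theta$ minus its Taylor polynomial of degree $d$ at $a$. By (1), the weights $\Gamma_n$ map that polynomial exactly to $h^\nu\theta^{(\nu)}(a)$. Writing $P_n$ also for averages over $i$, we obtain on $\mathcal E_n$
$$h^\nu\{\hat\theta^{(\nu)}(a)-\theta^{(\nu)}(a)\}-P_n(\Gamma_0\varepsilon)=P_n\{\Gamma_n(R+\Delta)\}+P_n(\Gamma_n\chi)+P_n\{\Gamma_n\zeta+(\Gamma_n-\Gamma_0)\varepsilon\}.$$
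We bound the three terms in turn.

*Conditional bias.* On the support of $\Gamma_n$ we have $|R|\le\omega_nh^d|u_h|^d$. Lemma 3 then gives $|P_n(\Gamma_nR)|\le Ch^d\omega_n$. By Lemma 1, the Cauchy–Schwarz inequality, (D2) and (D3),
$$\operatorname*{ess\,sup}_{\mathcal I}|\Delta_k|\le\sum_{l=1}^3\|\hat q_k-q_0\|_{\mathcal S_l}\|\hat\mu_k-\mu_0\|_{\mathcal S_l}=o_p(\rho_n).$$
Given $\mathcal T_k$, the treatments in $I_k$ almost surely avoid the exceptional null set. Since $P_n|\Gamma_n|\le C$, it follows that $\sup_a|P_n(\Gamma_n\Delta)|=o_p(\rho_n)$.

*Within-fold averaging.* For $i\in I_k$,
$$\chi_i=\frac1{n_k}\sum_{j\in I_k}\{\hat\mu_k(W_j,A_i,X_j)-m_{\hat\mu_k}(A_i)\}.$$
All summands are bounded. Given $\mathcal T_k$ and $O_i$, those with $j\ne i$ are independent and centered. Hence $E\chi_i^4\le Cn^{-2}$, and $P_n\chi^4=O_p(n^{-2})$. Lemma 3 gives $P_n|\Gamma_n|^{4/3}\le Ch^{-1/3}$. By Hölder's inequality,
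$$\sup_a|P_n(\Gamma_n\chi)|\le Ch^{-1/4}(P_n\chi^4)^{1/4}=O_p\{(h\ell_n^2)^{1/4}\rho_n\}=o_p(\rho_n).$$

*Centered noise.* There are finitely many folds, so fix $k$. Let $\mathcal F=\mathcal T_k\vee\sigma(A_1,\ldots,A_n)$. Given $\mathcal F$, the objects $\Gamma_n$, $\eta_n$, $\mathcal E_n$, $\hat q_k$ and $\hat\mu_k$ are fixed. The observations in $I_k$ are conditionally independent, with laws $P_0(\cdot\mid A=A_i)$. Thus
$$x_{i,a}=1_{\mathcal E_n}1\{i\in I_k\}\,\{\Gamma_n(A_i)\zeta_i+(\Gamma_n-\Gamma_0)(A_i)\varepsilon_i\}$$
are conditionally independent and centered. In the uniform case they are bounded by $C/h$.

Up to a function of $A$, the difference $\xi_k-\xi$ equals
$$(\hat q_k-q_\infty)(Y-\hat\mu_k)-q_\infty(\hat\mu_k-\mu_\infty).$$
Let $v_k$ be the $\|\cdot\|_*$ norm of this expression. Then $E(\zeta_i^2\mid\mathcal F)\le v_k^2$ for $i\in I_k$, and for every $y\ge1$,
$$v_k\le Cy\beta_k+C\,\|Y1\{|Y|>y\}\|_*.$$
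In the pointwise case the last term is at most $Cy^{-\delta/2}$, which is small for large $y$. In the uniform case it vanishes for a fixed large $y$. So (D4) gives $\ell_nv_k=o_p(1)$ in both cases.

Since $P_n\kappa^2\le C/h$ on $\mathcal E_n$, Lemma 2 applies with $v=C(v_k+\eta_n)$. It gives $\max_G|n^{-1}\sum_ix_{i,a}|=o_p(\rho_n)$. ∎

## Appendix C. Proofs of the inference theorems

### C.1 Proof of Theorem 1

The expansion is Proposition 1 divided by $h^\nu$, because $\omega_n\to0$.

By Lemma 4, $\sqrt{nh}\,P_n\psi_a=O_p(\sqrt h)$. For real numbers $z_a$, consider the centered variable
$$\Xi_n=\sqrt h\sum_{a\in\mathcal A_0}z_a\Gamma_{0,a}(A)\,\varepsilon,$$
where $\Gamma_{0,a}$ is $\Gamma_0$ with its center displayed. The weights at distinct points eventually have disjoint supports. Lemma 4 therefore gives $E\Xi_n^2\to\sum_az_a^2V\sigma^2(a)/f(a)$. By Lemma 3,
$$n^{-\delta/2}E|\Xi_n|^{2+\delta}\le Cn^{-\delta/2}h^{1+\delta/2}h^{-1-\delta}=C(nh)^{-\delta/2}\to0.$$
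Lyapunov's theorem gives the normal limit of $\sqrt n\,P_n\Xi_n$. If the limiting variance is zero, Chebyshev's inequality does so instead. The Cramér–Wold device yields the joint limit.

Finally, if $nh^{2\nu+5}=O(1)$, then $h^2=O\{(nh^{2\nu+1})^{-1/2}\}$, so the remainder in the expansion is negligible. ∎

### C.2 Proof of Theorem 2

To pass between $G$ and $\mathcal A_0$, we need Lipschitz bounds in the center.

**Lemma 5.** *In the uniform case, for $a,a'\in\mathcal A_0$ and $p\in\{2,\infty\}$,*
$$\|\phi_a-\phi_{a'}\|_p\le Ch^{1/p-2}|a-a'|.$$
*On $\mathcal E_n$, we also have $\|\Gamma_{n,a}-\Gamma_{n,a'}\|_\infty\le Ch^{-3}|a-a'|$.*

*Proof.* Moving the center from $a$ to $a'$ changes $K_{s,j}$ by at most $Cs^{-2}|a-a'|$, and only on a subset of $\mathcal I$ of length at most $4s$. So for $p\in\{1,2,\infty\}$, the map $a\mapsto K_{s,j}$ is bounded by $Ch^{1/p-1}$ and is $Ch^{1/p-2}$-Lipschitz in $\|\cdot\|_p$.

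Taking $p=1$ shows that
$$P_0K_{s,j},\qquad P_0(K_{s,j}\theta),\qquad\int K_{s,j}(t)\{\mu_\infty(w,t,x)-m_\infty(t)\}f(t)\,dt$$
are bounded and $C/h$-Lipschitz in $a$, uniformly in $(w,x)$. By Lemma 3 and the inverse identity in its proof, so are the entries of $D_{0,s}^{-1}$.

By (2), $\phi_a$ is a linear combination of $1$, $K_{s,j}(A)$ and $K_{s,j}(A)\xi$, with $j\le2d$. Its coefficients are fixed polynomials in $\tau_n$ and the quantities just listed. The product rule gives the first bound.

On $\mathcal E_n$, the empirical moments are bounded and $Ch^{-2}$-Lipschitz, and hence so are the coefficients of $\Gamma_n$. The product rule gives the second bound. ∎

We use three standard facts.

(i) *Central limit theorem for rectangles* (Chernozhukov et al., 2017a, Proposition 2.1 and display (8)). Take $n$ i.i.d. centered vectors in $\mathbb R^N$ whose coordinates have unit variance and are bounded by $B$. Compare their sum, divided by $\sqrt n$, with the centered Gaussian vector of the same covariance. Their probabilities of any hyperrectangle differ by at most $C\{B^2\log^7(Nn)/n\}^{1/6}$.

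(ii) *Nazarov's inequality* (Chernozhukov et al., 2017b, Theorem 1). The maximum of $N$ jointly Gaussian standard normal variables lies in $(x,x+\epsilon]$ with probability at most $\epsilon(\sqrt{2\log N}+2)$.

(iii) *Dudley's bound on a line* (a case of van der Vaart and Wellner, 1996, Corollary 2.2.8). Let $\mathbb Z$ be a separable centered Gaussian process on a subset of a fixed bounded interval. If $\mathbb Z(a)-\mathbb Z(a')$ has standard deviation at most $L|a-a'|$, then for $0<\epsilon\le1/2$,
$$E\sup_{|a-a'|\le\epsilon}|\mathbb Z(a)-\mathbb Z(a')|\le CL\epsilon\sqrt{\log(1/\epsilon)}.$$

*The variance and the expansion.* The variance limit is in Lemma 4. By Lemma 5, on $\mathcal E_n$ the functions $h^\nu\hat\theta^{(\nu)}(a)$, $h^\nu\theta^{(\nu)}(a)$ and $P_n\phi_a$ change by at most $Ch^{-3}n^{-4}\le C/n=o(\rho_n)$ when $a$ moves to the nearest point of $G$. Proposition 1 and Assumption E now give the uniform expansion.

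*The Gaussian approximation.* By Lemma 4 and Assumption E, $\|\phi_a\|_2\asymp h^{-1/2}$ uniformly in $a$. Hence $|g_a|\le Ch^{-1/2}$. The identity
$$g_a-g_{a'}=\frac{\phi_a-\phi_{a'}+g_{a'}(\|\phi_{a'}\|_2-\|\phi_a\|_2)}{\|\phi_a\|_2}$$
and Lemma 5 give
$$\|g_a-g_{a'}\|_\infty\le Ch^{-3/2}|a-a'|,\qquad\|g_a-g_{a'}\|_2\le Ch^{-1}|a-a'|.\tag{5}$$

Let $S_n=\max_{a\in G}|\sqrt n\,P_ng_a|$. The uniform expansion and the first bound in (5) give
$$T_n-S_n=o_p(\ell_n^{-1/2}).\tag{6}$$
We may assume $\alpha\le1$, so that $G$ is also an $h^{1+\alpha}$-net. By (iii) and the second bound in (5), both $M_n(\mathcal A_n)$ and $M_n(G)$ are within $O_p(h^\alpha\ell_n^{1/2})$ of $M_n(\mathcal A_0)$. Since $h\le n^{-\lambda}$,
$$M_n(\mathcal A_n)-M_n(G)=o_p(\ell_n^{-1/2}).\tag{7}$$

Let $F_n$ be the distribution function of $M_n(G)$. Fact (i) with $B=Ch^{-1/2}$ gives
$$\sup_x|\Pr(S_n\le x)-F_n(x)|\le C\{\ell_n^7/(nh)\}^{1/6}\to0.$$
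Choose a positive $\epsilon_n=o(\ell_n^{-1/2})$ that bounds the differences in (6) and (7) in absolute value with probability tending to one. Uniformly in $x$, both $\Pr(T_n\le x)$ and $\Pr\{M_n(\mathcal A_n)\le x\}$ then lie between $F_n(x-\epsilon_n)-o(1)$ and $F_n(x+\epsilon_n)+o(1)$. Fact (ii), applied to the variables $\pm\mathbb Z_n(a)$ for $a\in G$, gives
$$F_n(x+\epsilon_n)-F_n(x-\epsilon_n)\le C\epsilon_n\ell_n^{1/2}\to0.$$
This completes the proof. ∎
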